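# Missing Data Recovery under Arbitrary Erasure Patterns for Undamped Modes with Random Frequencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for recovering missing synchrophasor measurements usually rest on a probabilistic model of the erasures. This paper removes that model for noiseless signals that are sums of $r$ undamped modes with independent random frequencies of bounded density. The amplitudes and the erasure pattern are arbitrary, provided that they do not depend on the frequencies. We prove that atomic norm minimization recovers a window of length $N$ exactly, with high probability, whenever $r^2\log^{O(1)}N$ received samples lie outside each residue class of each modulus $q\ge2$. If all received samples lie in one such class, no method can succeed. The factor $r^2$ cannot be improved for this program. We also prove that for prime $N$, every set of $r^2\log^{O(1)}N$ rows of the discrete Fourier matrix lets basis pursuit recover, with high probability, an $r$-sparse vector with fixed values on a random support. No coherence condition is needed.**

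***Index Terms*—missing data, correlated erasures, atomic norm, compressed sensing, phasor measurement unit.**

## I. Introduction

Phasor measurement units (PMUs) stream their samples over networks that lose data in a highly dependent way. Congestion removes long runs of samples, and a failed link removes many channels at once. An operator needs to know which losses can be repaired, but rarely knows their statistics.

Gao *et al.* [9] treated the repair as low-rank matrix completion. For two models of correlated erasures, they showed that the cascading method of [14] recovers a non-degenerate $n\times n$ matrix of fixed rank $r$ from about $n^{2-1/(r+1)}$ entries, and they asked for a better bound. The optimal sampling rate for incoherent matrices is now known under independent erasures [11], [20]. Fixed patterns can be handled under spectral conditions on the observation graph [2], [13]. Low rank alone, however, says nothing about an instant at which every channel is lost.

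Such losses call for the temporal structure of the data, usually modeled by a sum of a few modes. The known convex guarantees for this model use consecutive samples [3] or randomly located samples [5], [7], [15]. Multichannel Hankel completion, which was developed with PMU data in mind, is also analyzed under random sampling [21].

Much less is known for an arbitrary fixed pattern. The uncertainty principle of [8] tolerates fewer than $N/(2r)$ erasures. Tropp [18] showed that an arbitrary set of Fourier rows is well conditioned on a sufficiently small random support, but this does not give a way to find the support. Recovery theorems for random supports [4], [17] need the coherence of the measurement matrix to tend to zero. One burst that erases half of the window already gives coherence about $2/\pi$. For arbitrary designs and random supports, [6] bounds the prediction error on the given measurements, which does not determine the erased samples.

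This paper makes three contributions, all for noiseless, undamped modes with random frequencies. (1) For independent frequencies of bounded density, the standard convex program succeeds on every pattern with $r^2\log^{O(1)}N$ samples outside each proper residue class. The correlation among the erasures plays no role. (2) For uniformly random frequencies on a grid of prime size, the number of samples alone is enough. (3) The factor $r^2$ is necessary in the first result, and a nearly logarithmic factor is necessary in the second. To our knowledge, no earlier exact recovery guarantee for a convex program covers all such patterns with a sample count polynomial in $r$ and $\log N$. Compared with [9], we assume more about the data and nothing about the law of the erasures.

Section II introduces the model and the program. Section III derives the recovery guarantees from a proposition on dual polynomials. Sections IV and V prove that proposition, and Section VI concludes.

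## II. Modal Data and Convex Recovery

### A. Modal structure of the data

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi ix)$. Let $|x|_{\mathbb T}$ be the distance from $x$ to the nearest integer. One channel carries the signal

$$y(t)=\sum_{k=1}^r a_k\,e(\theta_kt),\qquad t=0,\dots,N-1, \tag{1}$$

where $N\ge2$, the amplitudes $a_k\in\mathbb C\setminus\{0\}$ are fixed, and the frequencies $\theta_k\in\mathbb T$ are random. We receive $y(t)$ for $t$ in a fixed set $\Omega$. A random pattern that is independent of the frequencies is covered by conditioning. Channels that share their frequencies form a data matrix of rank at most $r$.

### B. Atomic norm minimization

Following [3], [15], we minimize the total variation norm over complex measures on $\mathbb T$:

$$\min_\chi\ \|\chi\|_{\rm TV}\quad\text{s.t.}\quad\int e(\theta t)\,d\chi(\theta)=y(t),\quad t\in\Omega. \tag{2}$$

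This program has a semidefinite formulation of order $N+1$ [15] and does not need to know $r$. We say that it *succeeds* if $\sum_ka_k\delta_{\theta_k}$ is its only minimizer.

Put $\sigma_k=\bar a_k/|a_k|$. A *dual polynomial* is a function $Q(\theta)=\sum_{t\in\Omega}c_te(\theta t)$ with $|Q|\le1$ and $Q(\theta_k)=\sigma_k$ for all $k$. If one exists, every feasible $\chi$ satisfies $\int Q\,d\chi=\sum_k|a_k|$. The true measure is then a minimizer, and every minimizer satisfies

$$Q\,d\chi=d|\chi|. \tag{3}$$

Conversely, suppose the true measure is a minimizer. A supporting hyperplane of the convex hull of the vectors $(c\,e(\theta t))_{t\in\Omega}$, $|c|=1$, then gives a dual polynomial. Both statements remain true when $\theta$ is restricted to the grid $N^{-1}\mathbb Z/\mathbb Z$.

## III. Recovery with Arbitrary Erasure Patterns

Let $\ell=C_0+\lceil\log N\rceil$, where $C_0$ is a large absolute integer. We write $\tilde O(x)$ for a quantity bounded by $\ell^Cx$, with $C$ an absolute constant. The frequencies are assumed independent, with

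$$E\Big|\sum_{u=0}^{4N-1}c_ue(u\theta_k)\Big|^2\le B\sum_u|c_u|^2\quad\text{for all }(c_u). \tag{4}$$

By Parseval's identity, (4) holds if $\theta_k$ has density at most $B$. It holds with $B=4$ if $\theta_k$ is uniform on the grid. It extends to $-\theta_k$ and to coefficients in a Hilbert space.

**Proposition 1.** *Assume (4). Let $|\Omega|=n\ge Br^2\ell^C$ for a large absolute constant $C$. There is a set $S\subseteq\Omega$ with $|S|\ge2$, depending only on $\Omega$ and $N$, such that the following hold with probability $1-\tilde O(Br^2/n)$.*

*(a) The $r$ vectors $(e(\theta_kt))_{t\in S}$ are linearly independent.*

*(b) There is a dual polynomial $Q$ with coefficients supported on $S$, such that $|Q(\theta)|=1$ only if $e((\theta-\theta_k)t)$ is constant on $S$ for some $k$.*

The proof is given in Sections IV and V.

### A. Continuous frequencies

If $\Omega$ lies in one residue class modulo $q\ge2$, we can shift any frequency by $1/q$ and rotate its amplitude without changing the received samples. We measure the distance from this obstruction by

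$$m(\Omega)=\min_{q\ge2,\ b\in\mathbb Z}|\Omega\setminus(b+q\mathbb Z)|.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the frequencies in (1) be independent with densities at most $B$, and let $0<\delta<1$. For all fixed amplitudes and every fixed $\Omega$ with*

$$m(\Omega)\ge CBr^2(\log N)^C/\delta, \tag{5}$$

*program (2) succeeds with probability at least $1-\delta$.*

*Proof:* Apply Proposition 1 to $\Omega$ to obtain $S_1$. Suppose the differences within $S_1\cup\dots\cup S_j$ have greatest common divisor $g\ge2$. This union lies in one class modulo $g$. Apply the proposition to the part of $\Omega$ outside that class, which has at least $m(\Omega)$ points, to obtain $S_{j+1}$. The new greatest common divisor is a proper divisor of $g$, so it reaches one after at most $1+\log_2N$ sets.

With probability at least $1-\delta$, the proposition holds for all these sets, with polynomials $Q_j$. Almost surely, no difference of two of the frequencies is rational.

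By (3), any minimizer has finite support. Let $\theta$ be one of its atoms. For each $j$ there is an index $k_j$ such that $e((\theta-\theta_{k_j})t)$ equals a constant $c_j$ on $S_j$. Each $\theta-\theta_{k_j}$ is rational, so all the $k_j$ equal one index $k$. Now $Q_j(\theta)=c_j\sigma_k$, and by (3) this value does not depend on $j$. Hence $e((\theta-\theta_k)t)$ is constant on $\bigcup_jS_j$, which forces $\theta=\theta_k$. Part (a) then determines the amplitudes. ∎

**Corollary 1.** *Let $M_{tj}=\sum_ka_{kj}e(\theta_kt)$, with frequencies as in Theorem 1 and with fixed amplitudes and erasures. Suppose one channel contains all $r$ modes and its pattern satisfies (5). If every other channel retains at least $r$ samples, then (2) followed by linear solves recovers $M$ with probability at least $1-\delta$.*

*Proof:* Theorem 1 gives the frequencies. For distinct $t_1,\dots,t_r$, the determinant of $[e(\theta_kt_i)]$ is a nonzero trigonometric polynomial, so it is almost surely nonzero. Thus $r$ samples determine each remaining channel. ∎

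Corollary 1 allows any number of instants to be lost in all channels together.

As an example, consider the temporal model of [9], in which a burst of length $\tau$ starts at each instant with probability $1-p_1$. Samples whose gaps alternate between $\tau$ and $\tau+1$ are received independently, each with probability at least $p_1^\tau$. No three consecutive ones share a residue class. The Chernoff bound and a union bound over at most $N^2$ classes show that (5) holds with high probability once $Np_1^\tau\ge C'\tau Br^2(\log N)^C/\delta$. For fixed $r$, $\tau$, $B$ and $\delta$, this is a polylogarithmic number of samples per channel.

### B. Frequencies on a grid

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N$ be prime and $0<\delta<1$. Let $x\in\mathbb C^N$ have fixed nonzero values $a_1,\dots,a_r$ at distinct, uniformly random positions. Let $F_\Omega$ be any fixed set of at least $Cr^2(\log N)^C/\delta$ rows of the discrete Fourier matrix. With probability at least $1-\delta$, the vector $x$ is the unique minimizer of $\|x'\|_1$ subject to $F_\Omega x'=F_\Omega x$.*

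*Proof:* Draw the positions independently and apply Proposition 1 with $B=4$. Part (a) implies that the positions are distinct, so conditioning on distinctness only raises the probability of the good event. Since $N$ is prime and $|S|\ge2$, the function $e((\theta-\theta_k)t)$ is constant on $S$ at a grid point $\theta$ only if $\theta=\theta_k$. Now use (3) and part (a). ∎

### C. Necessary sample counts

**Theorem 3.** *(a) Let $\Omega=\{0,\dots,n-1\}$, so that $m(\Omega)=\lfloor n/2\rfloor$. Let $r$ be even and the frequencies independent and uniform. Let half of the amplitudes be $1$ and the others $-1$. Then (2) succeeds with probability at most $2\pi n/r^2$.*

*(b) In the setting of Theorem 2, let $r=2$ and $a_1=a_2=1$. Put $L=100n$ and $\Omega=\{L,L^2,\dots,L^n\}$. If $N>L^{n+1}$, recovery has probability at most $0.16$.*

*Proof:* (a) By Bernstein's inequality, a dual polynomial has $|Q'|\le2\pi n$. Frequencies with opposite amplitudes must therefore be at least $1/(\pi n)$ apart. The number of pairs violating this condition is a sum of pairwise independent indicators with mean $r^2/(2\pi n)$. Chebyshev's inequality gives the claim.

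(b) Prescribe any phases $\phi_1,\dots,\phi_n$. Choose $b_j\in[-1/2,1/2]$ successively so that $\sum_{i\le j}b_iL^{j-i}\equiv\phi_j$ modulo one. Rounding $\sum_jb_jL^{-j}$ to the grid gives a point $\theta$ with $|\theta L^j-\phi_j|_{\mathbb T}\le2/L$ for all $j$. Hence a dual polynomial has $\sum_t|c_t|\le1/\cos(4\pi/L)$. The identity $Q(\theta_1)+Q(\theta_2)=2$ then forces $|(\theta_1-\theta_2)t|_{\mathbb T}\le4/L$ for some $t\in\Omega$. This has probability at most $16n/L$. ∎

Part (b) shows that on the order of $\log N/\log\log N$ rows can fail even for two modes.

## IV. Interference among the Modes

For a finite measure $\nu$ on the integers, define

$$K_\nu(\omega)=\sum_t\nu(t)e(\omega t),\qquad Z_\nu(\theta)=\sum_{k=1}^r|K_\nu(\theta-\theta_k)|.$$

We seek a probability measure $\mu$ on $\Omega$ such that $Z_\mu(\theta)<1$ unless $\theta$ imitates a single mode on the support of $\mu$. To find it, we view the received samples as entries of the Toeplitz matrix $[y(u-v)]$ and select a subgraph of its observation graph. This selection is used only in the analysis.

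Put $\varepsilon=\ell^{-20}$ and $p=Br^2/n$. When proving a claim with failure probability $\tilde O(p)$, we may assume $p\le\ell^{-C}$ for any fixed absolute constant $C$.

### A. Selection of the samples

Finding an expanding subgraph by maximizing a penalized density is an idea from extremal graph theory [12], [16]. We include in the penalty the volume of a Bohr set, that is, of the set of linear phases that are small on all selected samples.

Let $h(s)=1+\max\{0,\log(s/n)\}$. Let $\Lambda(y)=2\sqrt y/(1+y)$, which is increasing on $[0,1]$.

**Lemma 1.** *Let $N'\in\{N,2N\}$ and $\Omega\subseteq\{0,\dots,N'-1\}$ with $|\Omega|=n$. There are sets $U\subseteq\{0,\dots,2N'-1\}$, $V\subseteq\{0,\dots,N'-1\}$ and $S\subseteq\Omega$ with the following properties. Form the bipartite graph on $W=U\sqcup V$ that joins $u$ to $v$ when $u-v\in S$. Let it have $d|W|$ edges and degree-normalized adjacency matrix $A$. Let $\mu,\pi_U,\pi_V$ be the laws of $u-v,u,v$ for a uniform edge. Put $H=h(|W|)$ and*

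$$\psi(s)=(h(s)/H)^{600}(s/|W|)^{1/\ell}.$$

*(a) We have $d\ge n\ell^{-601}$, and all degrees lie in $[d,n]$. All atoms of $\mu,\pi_U,\pi_V$ are at most $1/d$, and $\mu$ has support $S$.*

*(b) The principal submatrix of $A$ on any $X\subseteq W$ has norm at most $\Lambda(\psi(|X|))$. The eigenvalues $\pm1$ of $A$ are simple, and all others have modulus at most $1-2\ell^{-3}$.*

*(c) For all $\omega,\phi\in\mathbb T$,*

$$\max_{t\in S}|\omega t+\phi|_{\mathbb T}\le\ell^3\Big(\sum_t\mu(t)|\omega t+\phi|_{\mathbb T}^2\Big)^{1/2}. \tag{6}$$

*Proof:* Let $\mathcal B(S,\rho)$ be the set of $(\omega,\phi)\in\mathbb T^2$ with $|\omega t+\phi|_{\mathbb T}\le\rho$ for all $t\in S$. Maximize

$$\Psi=d\cdot h(|W|)^{-600}\,|W|^{-1/\ell}\,\big(\operatorname{vol}\mathcal B(S,\rho)\big)^{1/\ell}\exp(-\ell\rho)$$

over $U,V,S$ and over the multiples $\rho$ of $1/(10\ell^2)$ in $(0,1/2]$.

Taking all three sets as large as possible and $\rho=1/\ell$ gives $d=n/3$ and $\operatorname{vol}\mathcal B\ge1/(2N\ell^2)$. The maximum is therefore at least $n\ell^{-601}$. Since $\Psi\le d\exp(-\ell\rho)$ and $d\le n$, a maximizer has $d\ge n\ell^{-601}$ and $\rho\le1/8$. We may delete from $S$ every difference that no edge uses.

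(a) By maximality, any $X\subseteq W$ spans at most $d|X|\psi(|X|)$ edges. Applying this to $W\setminus X$ shows that at least $d|X|$ edges touch $X$. In particular, every degree is at least $d$. Degrees are at most $n$. Each vertex and each difference occurs in at most $|W|$ edges, which bounds the atoms.

(b) By the two counts above, at most a fraction $\psi(|X|)$ of the edges touching $X$ lie inside $X$. For $f\ge0$ supported on $X$, put

$$F_-=\sum_{uv}\min(f_u^2,f_v^2),\qquad F_+=\sum_{uv}\max(f_u^2,f_v^2),$$

where the sums run over edges. Integrating over the level sets of $f^2$ gives $F_-\le\psi(|X|)F_+$. Hence

$$2\sum_{uv}f_uf_v\le2\sqrt{F_-F_+}\le\Lambda(\psi(|X|))\sum_{u\in W}\deg(u)f_u^2.$$

Since $A$ has nonnegative entries, this bounds the norm of the submatrix.

An eigenvector orthogonal to $(\sqrt{\deg u})_u$ changes sign. After negating it if necessary, its positive part is supported on at most $|W|/2$ vertices. The Rayleigh quotient of that part is at least the eigenvalue. So the eigenvalue is at most $\Lambda(2^{-1/\ell})\le1-2\ell^{-3}$. The spectrum of a bipartite graph is symmetric, which completes (b).

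(c) For $x=(\omega,\phi)$, let $|x|_\mu$ denote the square root in (6). Suppose $|x|_\mu\le\ell^{-3}$. The points $t$ with $|\omega t+\phi|_{\mathbb T}>1/(10\ell^2)$ have $\mu$-mass at most $1/(10\ell)$. Delete them from $S$ and increase $\rho$ by $1/(10\ell^2)$. The new Bohr set contains both $\mathcal B(S,\rho)$ and its translate by $x$. If these two sets were disjoint, $\Psi$ would be multiplied by at least

$$\Big(1-\frac1{10\ell}\Big)\,2^{1/\ell}\exp\Big(-\frac1{10\ell}\Big)>1.$$

So they intersect, and $|\omega t+\phi|_{\mathbb T}\le2\rho\le1/4$ on $S$.

Apply this to $x,2x,\dots,Jx$, for any integer $J\ge1$ with $J|x|_\mu\le\ell^{-3}$. It follows that $|\omega t+\phi|_{\mathbb T}\le1/(4J)$ on $S$. Taking $J$ as large as possible proves (6). If $|x|_\mu>\ell^{-3}$, then (6) is trivial. ∎

### B. Spread of the eigenvectors

Let $T=(A^2)^{1/2}$, which is block diagonal with respect to $U$ and $V$. Let $\Pi_\eta$ be its spectral projector for $[\eta,1]$. The next lemma follows the spectral profile method [10] and the relation between small-set expansion and large eigenvalues in [1].

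**Lemma 2.** *Let $x,a\in(0,1)$, $\lambda=\Lambda(x^{600})$ and $\lambda^a\le\eta\le1$. For every vertex $u$,*

$$\Pi_\eta(u,u)=\tilde O\Big(\frac{\exp(-(1-a)xH)}{n\,\eta^4(1-\lambda)^2}\Big).$$

*Proof:* The stationary law $\pi$ of the random walk takes values in $[1/(2|W|),\,n/(2d|W|)]$. Let $f_j$ be the density with respect to $\pi$ of the walk started at $u$, after $j$ steps. With norms in $L^2(\pi)$,

$$\Pi_\eta(u,u)\le\eta^{-2j}A^{2j}(u,u)=\eta^{-2j}\pi(u)\|f_j\|^2,\qquad\|f_1\|^2\le2|W|/d. \tag{7}$$

If $xH<1$, take $j=1$. Otherwise put $s=n\exp(xH-1)$, so that $h(s)=xH$, and put $z=4|W|/s$.

Each $f_j$ is nonnegative with mean one. The set $\{f_j>z\}$ therefore has at most $s/2$ vertices, and the part of $f_j$ outside it has norm at most $\sqrt z$. Apply Lemma 1(b) to the union of these sets for $j$ and $j+1$. This gives

$$\|f_{j+1}\|\le\lambda\|f_j\|+2\sqrt z.$$

For $j=\lceil xH/(2\log(1/\lambda))\rceil$ we obtain

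$$\|f_{j+1}\|^2=O\Big(\frac{|W|\exp(-xH)}{d(1-\lambda)^2}\Big),\qquad\eta^{-2(j+1)}\le\eta^{-4}\exp(axH).$$

Substituting in (7) proves the lemma. ∎

### C. An operator inequality

We use the following consequence of [19, Lemmas 3.4 and 5.8]. If $0\preceq X_k\preceq I$ are independent random matrices and $\bar X=\sum_kEX_k$, then

$$E\operatorname{tr}\exp\Big(t\sum_kX_k\Big)\le\operatorname{tr}\exp\big((\exp t-1)\bar X\big).$$

Suppose $\|\bar X\|\le y\le1/2$. Subtract $\operatorname{tr}I$ from both sides and take $t=\log(1/y)$. Markov's inequality gives

$$\Pr\Big(\Big\|\sum_kX_k\Big\|\ge s\Big)\le4\,y^{s-1}\operatorname{tr}\bar X,\qquad s\ge1. \tag{8}$$

Let $D_k$ be the diagonal matrix with entries $e(\theta_ku)$, $u\in W$. Each integer labels at most two vertices. So for every fixed $X\succeq0$, (4) gives

$$E\,D_kXD_k^\dagger\preceq2B\operatorname{diag}(X). \tag{9}$$

**Lemma 3.** *With probability $1-\tilde O(p)$,*

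$$\sum_kD_k\,2T(I+T)^{-1}D_k^\dagger\preceq(1+\varepsilon)I.$$

*Proof:* Let $i_1$ be the least integer with $2^{-i_1}\le\varepsilon^4$, so $i_1=O(\log\ell)$. For $40\le i<i_1$, put $b_i=2^{-i/10}$ and $\gamma_i=b_i^3/64$. Say that a projector has *exponent* $b$ if its diagonal entries are $\tilde O(\exp(-bH)/n)$. Lemma 2 gives the following exponents.

| Projector | $x$ | $a$ | Exponent |
|---|---|---|---|
| $\Pi_{2^{-40}}$ | $3/4$ | $1/3$ | $1/2$ |
| $\Pi_{2^{-i-1}}$ | $2b_i$ | $1/2$ | $b_i$ |
| $\Pi_{1-\gamma_i}$ | $1-b_i/2$ | $b_i/2$ | $1-b_i$ |

In the first two rows, the condition $\lambda^a\le\eta$ follows from $\lambda\le2x^{300}$. In the third, it follows from $\lambda\le\Lambda(x)\le1-b_i^2/32$. In all rows, $\eta^{-1}$ and $(1-\lambda)^{-1}$ are $\tilde O(1)$. We now establish three estimates, each with failure probability $\tilde O(p)$.

First, let $\Pi,\Pi'$ have exponents that sum to one. Since $|W|\le n\exp H$, (9) gives

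$$E\sum_{k\ne l}\|\Pi D_k^\dagger D_l\Pi'\|_F^2\le2Br^2\sum_u\Pi(u,u)\Pi'(u,u)=\tilde O(p).$$

By Markov's inequality, the block matrix with off-diagonal blocks $\Pi D_k^\dagger D_l\Pi'$ and zero diagonal blocks has norm at most $\varepsilon/\ell$. We use this for $(\Pi_{2^{-40}},\Pi_{2^{-40}})$ and for each pair $(\Pi_{1-\gamma_i},\Pi_{2^{-i-1}})$.

Second, apply (8) to $X_k=D_k\Pi_{2^{-i-1}}D_k^\dagger$. Here $\operatorname{tr}\bar X=\tilde O(r\exp H)$. We can take $y=y_0\exp(-b_iH)$ with $y_0=\tilde O(p/r)\le1/2$. For $s=2/b_i$ we have $y^{s-1}\le y_0\exp(-H)$. Thus

$$\Big\|\sum_kD_k\Pi_{2^{-i-1}}D_k^\dagger\Big\|\le2/b_i. \tag{10}$$

Third, $T^2(u,u)\le1/d$ and $T\preceq\alpha I+T^2/\alpha$ for every $\alpha>0$. Hence $E\,D_kTD_k^\dagger\preceq3\sqrt{B/d}\,I$. Apply (8) to $2^{i_1}D_kT(I-\Pi_{2^{-i_1}})D_k^\dagger$, with $y=1/2$ and $s=10\ell$. This gives

$$\Big\|\sum_kD_kT(I-\Pi_{2^{-i_1}})D_k^\dagger\Big\|\le10\ell\varepsilon^4\le(\varepsilon/\ell)^2. \tag{11}$$

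Assume that all three estimates hold. Take vectors $x_k$ with $\sum_k\|x_k\|^2=1$, and put $\mathcal E=\sum_kx_k^\dagger(I-T)x_k$. For an interval $J$, define

$$Y_J=\sum_kD_kT^{1/2}1_J(T)x_k.$$

Write $Y_0$, $Y_i$ and $Y_*$ for the intervals $[2^{-40},1]$, $[2^{-i-1},2^{-i})$ and $[0,2^{-i_1})$. The three estimates give

$$\|Y_0\|^2\le1-\mathcal E+\varepsilon/\ell,\qquad\|Y_i\|^2\le4\mathcal E\,2^{-i}/b_i,\qquad\|Y_*\|\le\varepsilon/\ell.$$

To bound $Y_0^\dagger Y_i$, split the interval of $Y_0$ at $1-\gamma_i$. The upper part has inner product at most $\varepsilon/\ell$ with $Y_i$. Indeed, the terms with $k=l$ vanish, and the first estimate controls the others. The lower part has squared norm at most $2\mathcal E/\gamma_i$, again by the first estimate. Therefore

$$|Y_0^\dagger Y_i|\le\varepsilon/\ell+23\cdot2^{-0.3i}\mathcal E.$$

We have $\sum_{i\ge40}23\cdot2^{-0.3i}<0.1$ and $(\sum_i\|Y_i\|)^2\le0.1\,\mathcal E$. Adding all terms,

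$$\Big\|\sum_kD_kT^{1/2}x_k\Big\|^2\le1-\frac{\mathcal E}2+\frac{(2i_1+5)\varepsilon}\ell\le(1+\varepsilon)\sum_kx_k^\dagger\frac{I+T}2x_k.$$

Substitute $x_k=((I+T)/2)^{-1/2}x_k'$. The block row with blocks $D_k(2T(I+T)^{-1})^{1/2}$ then has squared norm at most $1+\varepsilon$, which is the claim. ∎

### D. Bounds on the interference

Write $K_U$ and $K_V$ for the kernels of $\pi_U$ and $\pi_V$, and put

$$R(\theta)=\sum_k|K_U(\theta-\theta_k)|\,|K_V(\theta-\theta_k)|.$$

**Lemma 4.** *With probability $1-\tilde O(p)$, every $\theta$ satisfies*

$$Z_\mu(\theta)\le1+\varepsilon,\qquad Z_\mu(\theta)+\ell^{-3}\big(Z_\mu(\theta)-R(\theta)\big)\le1+\varepsilon.$$

*Proof:* Let $\alpha_\omega$ be the unit vector with entries $\sqrt{\pi_U(u)}\,e(\omega u)$ on $U$ and zero on $V$. Define $\beta_\omega$ on $V$ in the same way. Then $K_\mu(\omega)=\beta_\omega^\dagger A\alpha_\omega$, and $\Pi_1$ projects onto the span of $\alpha_0$ and $\beta_0$. Put $T'=T-\Pi_1$. The Cauchy–Schwarz inequality gives

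$$|K_\mu(\omega)|\le|K_U(\omega)K_V(\omega)|+w(\omega),\qquad w(\omega)=\tfrac12\big(\alpha_\omega^\dagger T'\alpha_\omega+\beta_\omega^\dagger T'\beta_\omega\big).$$

By Lemma 1(b), $2T(I+T)^{-1}\succeq\Pi_1+(1+\ell^{-3})T'$. Evaluating Lemma 3 at the unit vector $(\alpha_\theta+\beta_\theta)/\sqrt2$ yields

$$R(\theta)+(1+\ell^{-3})\sum_kw(\theta-\theta_k)\le1+\varepsilon.$$

Both claims follow. ∎

The first inequality extends from the selected measure to every measure with small atoms.

**Lemma 5.** *Let $\nu$ be a fixed probability measure on $\{0,\dots,2N-1\}$ with atoms at most $1/n$. Then $\sup Z_\nu\le1+3\varepsilon$ with probability $1-\tilde O(p)$.*

*Proof:* We start with a crude bound. Let $\nu'$ be a measure on the same range with mass at most one and atoms $\tilde O(1/n)$. By (4), $EZ_{\nu'}(\theta)=\tilde O(\sqrt p)\le1/2$. The scalar case of (8) gives $\Pr(Z_{\nu'}(\theta)\ge10\ell)\le2^{2-10\ell}$. The function $Z_{\nu'}$ is $4\pi Nr$-Lipschitz, and $r\le2N$. A net of $13N^2$ points therefore gives

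$$\Pr(\sup Z_{\nu'}>11\ell)\le\exp(-4\ell). \tag{12}$$

Now decompose $\nu$. While the remaining measure has at least $n\varepsilon/(11\ell)$ support points, apply Lemma 1 to its support, with $N'=2N$. Subtract the largest multiple of the resulting measure that leaves a nonnegative remainder. The support shrinks at every step, so we end with

$$\nu=\sum_jc_j\mu_j+\nu_0,$$

where $\sum_jc_j\le1$ and $\nu_0$ has mass at most $\varepsilon/(11\ell)$.

Applying (12) to $11\ell\nu_0/\varepsilon$ gives $\sup Z_{\nu_0}\le\varepsilon$, except with probability $\exp(-4\ell)$. Lemma 4, (12) and the trivial bound $Z_{\mu_j}\le r$ give

$$E(\sup Z_{\mu_j}-1-\varepsilon)_+\le11\ell\,\tilde O(p)+r\exp(-4\ell)=\tilde O(p).$$

By Markov's inequality, the sum of these excesses with weights $c_j$ is at most $\varepsilon$, except with probability $\tilde O(p)$. The triangle inequality completes the proof. ∎

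**Lemma 6.** *Apply Lemma 1 with $N'=N$. With probability $1-\tilde O(p)$, every $\theta$ satisfies either $Z_\mu(\theta)<1-\varepsilon$ or $|K_\mu(\theta-\theta_k)|\ge1-\ell^{-16}$ for some $k$.*

*Proof:* Assume the conclusion of Lemma 4, and that of Lemma 5 for $\pi_U$ and $\pi_V$. Suppose $Z_\mu(\theta)\ge1-\varepsilon$. Then $R(\theta)\ge1-3\ell^3\varepsilon$.

Put $u_k=|K_U(\theta-\theta_k)|$ and $v_k=|K_V(\theta-\theta_k)|$. Each sequence lies in $[0,1]$ and sums to at most $1+3\varepsilon$. Hence some $u_k$ is at least $1-4\ell^3\varepsilon$. The other $u_l$ then sum to at most $5\ell^3\varepsilon$, so $v_k\ge1-8\ell^3\varepsilon$.

A random variable $\zeta$ of modulus one satisfies $\min_{|c|=1}E|\zeta-c|^2=2(1-|E\zeta|)$. Apply this to the phases at the two ends of a uniform edge and to their ratio. The triangle inequality gives

$$1-|K_\mu(\theta-\theta_k)|\le2(1-u_k)+2(1-v_k)\le24\ell^3\varepsilon\le\ell^{-16}.$$ ∎

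## V. Construction of the Dual Polynomial

For consecutive samples, Candès and Fernandez-Granda [3] correct a sum of shifted kernels by using their first derivatives. For an arbitrary pattern, $|K_\mu|$ can return close to one at many distant frequencies. We therefore replace the derivative by a small space of corrections that controls all these returns together.

Throughout this section, $S$ and $\mu$ are those of Lemma 6, and functions on $S$ carry the $L^2(\mu)$ norm.

### A. The space of small phases

Call $s:S\to\mathbb R$ a *phase vector* if $s(t)\equiv\omega t+\phi$ modulo one for some $\omega,\phi$. Phase vectors form an additive group. Call $s$ *short* if $\max|s|\le1/2$ and $\|s\|\le\ell^{-8}$. By (6), a short vector has $\max|s|\le\ell^{-5}$. Let $\mathcal L$ be the real span of the short vectors. It contains the constants.

**Lemma 7.** *We have $\dim\mathcal L\le10\ell$, and $\max|f|\le3\ell^3\|f\|$ for all $f\in\mathcal L$.*

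*Proof:* Suppose $9\ell$ short vectors are linearly independent modulo the span of the functions $1$ and $t$. Their subset sums have maximum modulus below $1/2$. Each sum thus equals $\omega t+\phi-\operatorname{round}(\omega t+\phi)$ for some $(\omega,\phi)\in[0,1)^2$, and the $2^{9\ell}$ vectors of rounded values are distinct.

These rounded values are constant on each cell cut out by the lines $\omega t+\phi\in\frac12+\mathbb Z$, $t\in S$. At most $N^2$ such lines meet the square, so there are at most $2N^4<2^{9\ell}$ cells. This contradiction proves the first claim.

Let $s_1,\dots,s_J$ be a basis of $\mathcal L$ consisting of short vectors. Let $f=\sum_jc_js_j$ have norm $J\ell^{-8}$. For $x\in[0,1]$, consider the phase vector $\sum_j\lfloor xc_j\rfloor s_j$. It has norm at most $2J\ell^{-8}$, and it differs from $xf$ by at most $J\ell^{-5}$ at each point. By (6),

$$|xf(t)|_{\mathbb T}\le3J\ell^{-5}<1/2\quad\text{for all }x\in[0,1].$$

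Continuity in $x$ gives $|f(t)|\le3J\ell^{-5}=3\ell^3\|f\|$. ∎

Let $b(t)$ list the values at $t$ of an orthonormal basis of $\mathcal L$. By Lemma 7, its Euclidean norm is at most $3\ell^3$. Define

$$\Phi(t)=\bigoplus_{j\ge1}\frac1{\sqrt{j!}}\Big(\frac{b(t)}{3\ell^3}\Big)^{\otimes j},\qquad\Gamma f=\sum_t\mu(t)f(t)\Phi(t).$$

Then $\|\Phi(t)\|^2\le2$ and $\|\Gamma\|\le\sqrt2$. Let $P$ be the orthogonal projector onto the complexification $\mathcal L_{\mathbb C}$. The component $j=1$ gives

$$\|Pf\|\le3\ell^3\|\Gamma f\|. \tag{13}$$

A short vector can be written as $s(t)=c\cdot b(t)$, where $c$ has Euclidean norm $\|s\|$. Expanding the exponential and applying the Cauchy–Schwarz inequality to the components $j\ge2$ gives

$$\Big|\sum_t\mu(t)f(t)\big[e(s(t))-1-2\pi is(t)\big]\Big|\le(6\pi\ell^3)^2\|s\|^2\,\|\Gamma f\|. \tag{14}$$

### B. Proof of Proposition 1

We have $|S|\ge d\ge2$. Let $M_k$ denote multiplication by $e(\theta_kt)$. For fixed $f$, (4) and the bound $\mu\le1/d$ give

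$$E\|\Gamma M_kf\|^2\le(2B/d)\|f\|^2. \tag{15}$$

Put $g_k=M_k\sum_{l\ne k}\sigma_lM_l^\dagger\mathbf 1$. The inner sum is independent of $\theta_k$. Its expected squared norm is at most

$$r+\sum_{l\ne l'}E|K_\mu(\theta_l-\theta_{l'})|\le r+r^2\sqrt{B/d}\le2r.$$

By (15) and Lemma 7, both sums in (16) have expectation $\tilde O(p)$. Thus, with probability $1-\tilde O(p)$,

$$\sum_k\|\Gamma g_k\|^2\le\varepsilon^4,\qquad\sum_{k\ne l}\|\Gamma M_kM_l^\dagger P\|_F^2\le\varepsilon^4. \tag{16}$$

Assume (16) and the conclusion of Lemma 6.

Let $G$ act on $\mathcal L_{\mathbb C}^r$, with off-diagonal blocks $PM_kM_l^\dagger P$ and zero diagonal blocks. By (13) and (16), $\|G\|\le3\ell^3\varepsilon^2\le1/2$. The operator $I+G$ is the Gram operator of the map $(z_k)\mapsto\sum_kM_k^\dagger z_k$, so this map is injective. Restricting it to constant functions and conjugating proves part (a).

Solve $(I+G)z=-(Pg_k)_k$. Then $\|z\|\le6\ell^3\varepsilon^2$, and so $\|\sum_kM_k^\dagger z_k\|\le\varepsilon$. Define

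$$\xi=\sum_kM_k^\dagger(\sigma_k\mathbf 1+z_k),\qquad Q(\theta)=\sum_t\mu(t)\xi(t)e(\theta t).$$

We have $M_k\xi=\sigma_k\mathbf 1+f_k$, where

$$f_k=z_k+g_k+\sum_{l\ne k}M_kM_l^\dagger z_l.$$

The choice of $z$ gives $Pf_k=0$, and (16) gives $\|\Gamma f_k\|\le\varepsilon$. Since $\mathcal L$ contains the constants, $Q(\theta_k)=\sigma_k$.

It remains to bound $|Q(\theta)|$. If $Z_\mu(\theta)<1-\varepsilon$, then $|Q(\theta)|\le Z_\mu(\theta)+\varepsilon<1$.

Otherwise, Lemma 6 gives an index $k$ with $|K_\mu(\omega)|\ge1-\ell^{-16}$, where $\omega=\theta-\theta_k$. Choose $\phi$ so that $e(\phi)K_\mu(\omega)=|K_\mu(\omega)|$. Let $s(t)\in[-1/2,1/2]$ represent $\omega t+\phi$ modulo one. Then

$$1-|K_\mu(\omega)|=\sum_t\mu(t)\big(1-\cos2\pi s(t)\big)\ge8\|s\|^2.$$

So $s$ is short, and $f_k$ is orthogonal to both $\mathbf 1$ and $s$. Consequently,

$$e(\phi)Q(\theta)=\sigma_k|K_\mu(\omega)|+\sum_t\mu(t)f_k(t)\big[e(s(t))-1-2\pi is(t)\big].$$

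By (14), the last sum has modulus at most $\|s\|^2$. Hence $|Q(\theta)|\le1-7\|s\|^2$. Thus $Q$ is a dual polynomial. Moreover, $|Q(\theta)|=1$ forces $s=0$, in which case $e((\theta-\theta_k)t)$ is constant on $S$. This proves part (b). ∎

## VI. Conclusion and Discussions

For noiseless, undamped modes with independent frequencies of bounded density, missing data recovery needs no model of the erasures beyond their independence from the frequencies. A single count, $m(\Omega)$, certifies that the standard convex program succeeds with high probability. The dependence on the number of modes is optimal for that program. For uniformly random frequencies on a prime grid, the number of received samples is enough.

The results have three limitations. The exponent of $\log N$ produced by the proof is very large, so the bounds are asymptotic and give no numerical guarantee at practical window lengths. Damped modes and measurement noise, both present in recorded disturbances, are not treated. Finally, Theorem 3(a) limits only program (2). It remains open whether another efficient method can work on every such pattern with a sample count nearly linear in $r$.

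## References

[1] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, no. 5, 2015.

[2] S. Bhojanapalli and P. Jain, "Universal matrix completion," in *Proc. Int. Conf. Machine Learning*, 2014.

[3] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, no. 6, pp. 906–956, 2014.

[4] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, pp. 2145–2177, 2009.

[5] E. J.Andès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, pp. 489–509, 2006.

[6] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," preprint, 2025.

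[7] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, pp. 6576–6601, 2014.

[8] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, no. 3, pp. 906–931, 1989.

[9] P. Gao, M. Wang, S. G. Ghiocel, J. H. Chow, B. Fardanesh, and G. Stefopoulos, "Missing data recovery by exploiting low-dimensionality in power system synchrophasor measurements," *IEEE Trans. Power Syst.*, vol. 31, no. 2, pp. 1006–1013, 2016.

[10] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, pp. 1–26, 2006.

[11] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[12] J. Komlós and E. Szemerédi, "Topological cliques in graphs II," *Combin. Probab. Comput.*, vol. 5, no. 1, pp. 79–90, 1996.

[13] H. Lee, R. Mazumder, Q. Song, and J. Honorio, "Matrix completion from general deterministic sampling patterns," arXiv:2306.02283, 2023.

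[14] R. Meka, P. Jain, and I. S. Dhillon, "Matrix completion from power-law distributed samples," in *Advances in Neural Information Processing Systems*, 2009, pp. 1258–1266.

[15] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7465–7490, 2013.

[16] I. Tomon, "Robust (rainbow) subdivisions and simplicial cycles," *Advances in Combinatorics*, 2024.

[17] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, no. 1, pp. 1–24, 2008.

[18] J. A. Tropp, "On the linear independence of spikes and sines," *J. Fourier Anal. Appl.*, vol. 14, pp. 838–858, 2008.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, pp. 389–434, 2012.

[20] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

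[21] S. Zhang, Y. Hao, M. Wang, and J. H. Chow, "Multichannel Hankel matrix completion through nonconvex optimization," *IEEE J. Sel. Topics Signal Process.*, vol. 12, no. 4, pp. 617–632, 2018.
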